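\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\pf}{\mathsf{p}}

\begin{document}

\title{The worst-case cost of perfect simulation\\ for Markovian load balancing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Graham's class of Markovian load balancing networks, which allows work stealing, with $c$ queues at a fixed load $\rho<1$. We ask for the least expected number of queries to the policy that a perfect simulation algorithm for the invariant law must make in the worst case, and find the asymptotics of its logarithm as $c\to\infty$.
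For general policies the answer is $(1-\rho)^{-c+o(c)}$, so that dominated coupling from the past at the empty state has the optimal exponent.
For exchangeable policies it is $(1-\rho^2)^{-c+o(c)}$ if the policy can only be run through its update function, and
\[
\exp\Biggl((\pi+o(1))\sqrt{\frac{2c}{3}\,\frac{\log(1-\rho^2)}{\log\rho}}\Biggr)
\]
if its transition probabilities can be read.
The lower bounds hold even if an error of $1/4$ in total variation is allowed.
The two algorithms for exchangeable policies rest on a comparison with uniform routing for certain non-monotone functions. It yields a state, the same for all policies, which is reached exponentially sooner than the empty state in the worst case.
\end{abstract}

\section{Introduction}\label{sec-intro}

This paper determines how much work is needed, in the worst case, to draw an exact sample from the invariant law of a Markovian load balancing network. It also determines how much of this work is saved when the policy treats the queues symmetrically.

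The networks are those defined by Graham~\cite{Graham}. There are $c$ queues with exponential servers of rate $1$, and Poisson arrivals of rate $\rho c$ with $\rho<1$. The policy may depend on the queue lengths in any way, subject to two rules. An arriving task joins a queue which is no longer than a uniformly chosen one. A service completion shortens a queue which is at least as long as the one served, and this accounts for work stealing. The class contains Join the Shortest Queue, Power of $d$ Choices, Idle Queue First, and their versions on graphs.

Graham proves that every such network is dominated by the network with uniform routing (UR). He deduces a single perfect simulation algorithm for the whole class, by dominated coupling from the past~\cite{PW96,KM,CK}. It goes back in time until the UR network is empty, an event of probability $(1-\rho)^c$. For exchangeable policies he also proposes a sandwiching algorithm. This one needs a monotone update function, see Remark~\ref{rem-sandwich}, and its duration is again bounded through the emptying time. Waiting for all $c$ queues to be empty seems wasteful, and it is natural to ask what the best possible algorithm for the class costs.

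We measure cost by the expected number of queries to the policy. An algorithm may be able only to \emph{run} the policy, that is, to evaluate its update function as in~\cite{Graham}. It may also be able to \emph{read} the transition probabilities at any state it chooses. For fixed $\rho$ and $c\to\infty$, Theorem~\ref{thm-main} gives the following asymptotic equivalents for the logarithm of the optimal worst-case cost.
\[
\renewcommand{\arraystretch}{2.3}
\begin{array}{l|cc}
 & \text{running} & \text{reading}\\ \hline
\text{general policies} & \displaystyle c\log\frac1{1-\rho} & \displaystyle c\log\frac1{1-\rho}\\
\text{exchangeable policies} & \quad\displaystyle c\log\frac1{1-\rho^2}\quad & \displaystyle \pi\sqrt{\frac{2c}{3}\,\frac{\log(1-\rho^2)}{\log\rho}}
\end{array}
\]
Thus no method improves on the exponent of Graham's algorithm over the whole class. Exchangeability saves a factor $(1+\rho)^{c+o(c)}$ when the policy is run, and makes the problem subexponential when it is read. The lower bounds also apply to approximate simulation. The policies which yield them use work stealing.

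The last entry has the following explanation. We show that every exchangeable network regenerates within about $(1-\rho^2)^{-c}$ steps, and that some do retain a memory of their past for that long. Hence the states which matter are those of probability at least about $(1-\rho^2)^c$. Piling $n$ extra tasks on a few queues has probability about $\rho^n$, so $n$ matters up to
\begin{equation}\label{eq-nstar}
n_*\triangleq c\,\frac{\log(1-\rho^2)}{\log\rho}\,.
\end{equation}
Up to permutation of the queues such a pile is a partition of the integer $n$, and these are counted by the Hardy--Ramanujan formula~\cite{HR}. A single routing decision at any one of these piles can displace almost all the equilibrium mass.

We know of no earlier lower bound on the cost of simulating this class, and of no earlier subexponential algorithm for all exchangeable policies. Particular policies can be much better behaved than the worst case, see the mixing results in~\cite{LM,RM}, whereas exponentially slow mixing is known for loss networks with alternative routing~\cite{OT}. Exact sampling from an unknown finite Markov chain is studied in~\cite{PW98}. The idea of hiding a part of a Markov chain from an algorithm appears in~\cite{LOS,BPP}. There the chain can be designed freely, whereas here it must obey the two rules above. Our algorithms adapt known sampling techniques, which we credit where they are used. Their main new ingredient is the regeneration estimate.

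Section~\ref{sec-defs} defines the policies and the queries and states the main result. Section~\ref{sec-regen} compares an arbitrary network with the UR network and finds the common regeneration state. Sections~\ref{sec-run} and~\ref{sec-read} give the algorithms which run and which read the policy. Section~\ref{sec-lower} proves the lower bounds.

\section{Load balancing networks and their simulation cost}\label{sec-defs}

\subsection{Policies and domination}

The load $\rho\in(0,1)$ is fixed, and $c$ is assumed to be large enough in terms of $\rho$. Asymptotic notation refers to $c\to\infty$, and the implied constants never depend on the policy. The letter $\pi$ denotes the usual constant, and invariant laws are denoted by $\mu$.

For $x=(x^i)_{1\le i\le c}$ in $\N_0^c$, let $\acute x$ be its non-decreasing rearrangement, $|x|$ the sum of its coordinates, and $\|x\|$ its Euclidean norm. Let $(e_i)$ be the canonical basis. As in~\cite{Graham}, let
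\[
\alpha_n(x)\triangleq\sum_i\ind_{\{x^i>n\}}\,,\qquad
\beta_n(x)\triangleq\sum_i(x^i-n)^+\,,
\]
and write $x\preccurlyeq y$ if $\beta_n(x)\le\beta_n(y)$ for all $n\ge0$.

\begin{definition}[Load balancing policy]\label{def-policy}
For $1\le k\le c$, arrival marks $(1,k)$ occur at rate $\rho$ and service marks $(-1,k)$ at rate $1$, according to independent Poisson processes. In state $x$, the \emph{marked queue} is the one of rank $k$ in the non-decreasing ordering, ties being broken by index. The allowed moves are the following.
\begin{enumerate}
\item At an arrival mark, the state becomes $x+e_i$ for some $i$ with $x^i\le\acute x^k$.
\item At a service mark with $\acute x^k\ge1$, the state becomes $x-e_i$ for some $i$ with $x^i\ge\acute x^k$. If $\acute x^k=0$ then nothing happens.
\end{enumerate}
A \emph{policy} assigns to each state $x$ and mark $\theta$ a law $\kappa(x,\theta,\cdot)$ on the allowed moves. An \emph{update function} for it is a measurable map $\phi$ such that $\phi(x,\theta,U)$ has law $\kappa(x,\theta,\cdot)$ when $U$ is uniform on $[0,1]$. The policy is \emph{exchangeable} if the law of the sorted next state depends only on $\acute x$ and $\theta$.
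\end{definition}

This is the class of~\cite[Def.~1]{Graham}, in the form given in Sections~3.2 and~4 of that paper. The queue length process is denoted by $(X(t))_{t\ge0}$, and the chain observed at the successive marks by $(X_n)_{n\ge0}$. They have the same invariant laws. When we deal with the exchangeable class, the chain, $\kappa$, $\phi$ and $\mu$ are all taken on the sorted states, see~\cite[Remark~2]{Graham}.

The UR policy always acts on the marked queue. Its process $Y$ consists of $c$ independent $M/M/1$ queues. It is reversible for $\gamma^{\otimes c}$, where $\gamma(n)\triangleq(1-\rho)\rho^n$.

We use the following facts from~\cite[Thms~1--3]{Graham}. For any policy, the empty state is positive recurrent, there is a unique invariant law $\mu$, and
\begin{equation}\label{eq-dom}
\int f\,d\mu\le\int f\,d\gamma^{\otimes c}\qquad\text{for all $f\ge0$ which are non-decreasing for $\preccurlyeq$.}
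\end{equation}
The functions $\beta_n(x)$, $|x|$, $\max x$ and $\|x\|$ are non-decreasing for $\preccurlyeq$.

\subsection{Queries and main result}

\begin{definition}[Simulation cost]
A \emph{run query} submits $(x,\theta,u)$ and receives $\phi(x,\theta,u)$. A \emph{read query} submits $x$ and receives the laws $\kappa(x,\theta,\cdot)$ for all $\theta$. An algorithm knows $c$ and $\rho$, may use random draws, chooses its queries adaptively, and stops almost surely. It is \emph{perfect} for a class of policies if its output has law $\mu$ for every policy in the class and every update function for it. Its \emph{cost} is the supremum over these of its expected number of queries.
\end{definition}

Let $\Cc^{\mathrm{run}}_{\mathrm{gen}}$ and $\Cc^{\mathrm{read}}_{\mathrm{gen}}$ be the infima of the costs of the perfect algorithms for all policies, using respectively run and read queries. Define $\Cc^{\mathrm{run}}_{\mathrm{ex}}$ and $\Cc^{\mathrm{read}}_{\mathrm{ex}}$ likewise for exchangeable policies. One read query suffices to evaluate the update function given by inversion of $\kappa$, so reading never costs more than running.

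\begin{theorem}\label{thm-main}
Let $\rho\in(0,1)$ be fixed and $n_*$ be given by~\eqref{eq-nstar}. As $c\to\infty$,
\begin{gather*}
\log\Cc^{\mathrm{run}}_{\mathrm{gen}}\sim\log\Cc^{\mathrm{read}}_{\mathrm{gen}}\sim c\log\frac1{1-\rho}\,,\\
\log\Cc^{\mathrm{run}}_{\mathrm{ex}}\sim c\log\frac1{1-\rho^2}\,,\qquad
\log\Cc^{\mathrm{read}}_{\mathrm{ex}}\sim\pi\sqrt{\frac{2n_*}{3}}\,.
\end{gather*}
The same holds if the law of the output is only required to be within $1/4$ of $\mu$ in total variation.
\end{theorem}

The upper bounds are Theorems~\ref{thm-gen-up}, \ref{thm-run-up} and~\ref{thm-read-up}. The lower bounds are Theorems~\ref{thm-gen-low} and~\ref{thm-ex-low}.

\begin{remark}\label{rem-sandwich}
The justification of the sandwiching algorithm~\cite[Algorithm~3]{Graham} uses that the update function preserves $\preccurlyeq$. This does not follow from exchangeability. Idle Queue First sends a task to an empty queue if there is one, and else to the marked queue. The mark $(1,3)$ then takes $(1,1,2)\preccurlyeq(0,2,2)$ to $(1,1,3)\not\preccurlyeq(1,2,2)$. No monotonicity is assumed in this paper.
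\end{remark}

\subsection{Two estimates for a single queue}

Let $p_t$ be the transition function of the $M/M/1$ queue with arrival rate $\rho$ and service rate~$1$. The following bounds are standard, see~\cite{LP} for the method.

\begin{lemma}\label{lem-mm1}
For $a,b\in\N_0$ and $t>0$,
\[
\|p_t(a,\cdot)-\gamma\|_{\mathrm{TV}}\le\frac{a+1}{(1-\rho)^2t}\,,\qquad
p_t(a,b)\ge\gamma(b)\Bigl(1-\frac{4\max(a,b)}{(1-\rho)t}\Bigr)\,.
\]
\end{lemma}

\begin{proof}
Two queues started at $a$ and $b$ and driven by the same clocks have met when the longer one empties, which takes a mean time $\max(a,b)/(1-\rho)$. Thus the total variation distance $d_t$ between $p_t(a,\cdot)$ and $p_t(b,\cdot)$ is at most $\max(a,b)/((1-\rho)t)$. Averaging over $b$ with law $\gamma$ gives the first bound. For the second, reversibility and the Cauchy--Schwarz inequality give
\[
\frac{p_t(a,b)}{\gamma(b)}=\sum_v\frac{p_{t/2}(a,v)\,p_{t/2}(b,v)}{\gamma(v)}
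\ge\Bigl(\sum_v\sqrt{p_{t/2}(a,v)\,p_{t/2}(b,v)}\Bigr)^2\ge(1-d_{t/2})^2\ge1-2d_{t/2}\,.\qedhere
\]
\end{proof}

\section{Comparison and regeneration}\label{sec-regen}

By~\eqref{eq-dom}, the set $\{\max x\le1\}$ has equilibrium probability at least $(1-\rho^2)^c$. However, it contains $c+1$ sorted states. A network with several metastable regimes might visit different ones in different regimes, and would then not forget its past. We need one state which is reached from everywhere. Domination only forces the network into sets which are decreasing for $\preccurlyeq$, and the only such set reduced to one sorted state is $\{0\}$. We therefore extend the comparison to certain functions which increase with the number of busy servers.

\subsection{Comparison with the UR network}

Let $w\triangleq1/(1-\sqrt\rho)$.

\begin{theorem}\label{thm-comp}
Let $G:\{0,\dots,c\}\to\R_+$ satisfy $G(j+1)\le wG(j)$ for $0\le j<c$, and let
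\[
F(x)\triangleq G(|x|)\ \text{ if }\max x\le1\,,\qquad F(x)\triangleq0\ \text{ otherwise}\,.
\]
Then $\E_xF(X(t))\ge\E_xF(Y(t))$ for every policy, state $x$ and time $t\ge0$.
\end{theorem}

\begin{proof}
Let $F_t(x)\triangleq\E_xF(Y(t))$, which is a symmetric function. We shall prove that it is Schur-concave:
\begin{equation}\label{eq-schur}
F_t(a+1,b,x^3,\dots,x^c)\ge F_t(a,b+1,x^3,\dots,x^c)\,,\qquad 0\le a\le b\,.
\end{equation}
This suffices, by a classic argument for routing problems~\cite{Winston}. Indeed, for a given state and mark, either an allowed move is the UR move, or the two resulting states are, up to a permutation, those on the left and on the right of~\eqref{eq-schur} respectively. The bounded generators of $X$ and $Y$ thus satisfy $\mathcal L^XF_s\ge\mathcal L^YF_s$ for all $s$, and $s\mapsto\E_xF_{t-s}(X(s))$ is non-decreasing.

The coordinates of $Y$ are independent. Averaging $F$ over $Y^3(t),\dots,Y^c(t)$ gives a function of two coordinates which has the same form as $F$ and satisfies the same hypothesis. Hence we may assume that $c=2$ in proving~\eqref{eq-schur}.

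\emph{First step: $F_t(a,b)\ge F_t(a,b+1)$ for $b\ge1$.}
Let $\bar p_t$ be the transition function of the walk on $\N_0$ which goes up at rate $\rho$ and down at rate $1$, and is killed when it steps to $-1$. If $f$ is bounded and $\nabla f(b)\triangleq f(b)-f(b+1)$, then taking differences in the backward equation shows that $\nabla p_tf=\bar p_t\nabla f$.

Fix $b\ge1$ and let $u(t)\triangleq\bar p_t(b,1)-\sqrt\rho\,\bar p_t(b,0)$. The forward equations at $0$ and $1$ give
\[
u'(t)=-(1+\rho+\sqrt\rho)\,u(t)+\bar p_t(b,2)\,.
\]
Since $u(0)\ge0$, it follows that $u(t)\ge0$.

Now fix $a$ and $t$. Then $F_t(a,\cdot)=p_tf$ with $f\triangleq\sum_{a'}p_t(a,a')F(a',\cdot)$. This function is supported by $\{0,1\}$ and satisfies $f(0)\ge(1-\sqrt\rho)f(1)\ge0$. Therefore
\[
F_t(a,b)-F_t(a,b+1)=(f(0)-f(1))\,\bar p_t(b,0)+f(1)\,\bar p_t(b,1)\ge f(1)\,u(t)\ge0\,.
\]

\emph{Second step: proof of~\eqref{eq-schur}.}
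Let $\Delta_t(a,b)\triangleq F_t(a+1,b)-F_t(a,b+1)$ for $0\le a\le b$, and $\Delta_t(-1,b)\triangleq F_t(0,b)-F_t(0,b+1)$ for $b\ge1$. For $0\le a<b$ the backward equation gives
\[
\partial_t\Delta_t(a,b)=\rho\Delta_t(a+1,b)+\rho\Delta_t(a,b+1)+\Delta_t(a-1,b)+\Delta_t(a,b-1)-2(1+\rho)\Delta_t(a,b)\,.
\]
On the boundary, $\Delta_t(a,a)=0$ by symmetry and $\Delta_t(-1,b)\ge0$ by the first step. Moreover $\Delta_0(a,b)\ge0$ for $0\le a<b$, because $F(a,b+1)=0$. Hence the supremum $\chi(t)$ of the negative part of $\Delta_t$, which is bounded, satisfies $\chi(t)\le2(1+\rho)\int_0^t\chi(s)\,ds$. It vanishes by Gronwall's lemma.
\end{proof}

\subsection{A regeneration state common to all policies}

Let $z$ be the sorted state with $j_*\triangleq\lfloor(c+1)\rho/(1+\rho)\rfloor$ queues of length one and all others empty. Let
\begin{gather*}
\tau\triangleq\inf\{n\ge1:\acute X_n=z\}\,,\qquad
\Lambda\triangleq\frac{4c}{1-\rho}\,,\qquad
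H\triangleq\frac{800\,c^4}{\rho^2(1-\rho)^3}\,(1-\rho^2)^{-c}\,,\\
K\triangleq\{x:|x|\le\Lambda/2\}\,,\qquad W(x)\triangleq H+\Lambda\|x\|\,.
\end{gather*}
No allowed move results in a larger Euclidean norm than the UR move. Hence, for any policy,
\begin{equation}\label{eq-drift}
\E_x\|X_1\|^2\le\|x\|^2+\frac{1}{(1+\rho)c}\sum_i\bigl(\rho(2x^i+1)+1-2x^i\bigr)\le\|x\|^2+1-\frac{4|x|}{\Lambda}\,.
\end{equation}

\begin{theorem}\label{thm-hit}
For every policy and every state $x$, we have $\E_x\tau\le W(x)$. The same bound holds for the hitting time of the empty state if $(1-\rho^2)^{-c}$ is replaced by $(1-\rho)^{-c}$ in $H$.
\end{theorem}

\begin{proof}
We first describe a \emph{trial}, in continuous time, started at $x\in K$. It begins by waiting for the time $t_0\triangleq24c/(1-\rho)^2$. Since $\sum_i\max(x^i,1)\le3c/(1-\rho)$, Lemma~\ref{lem-mm1} gives $\P_x(Y(t_0)=y)\ge\frac12\gamma^{\otimes c}(y)$ for all $y\in\{0,1\}^c$. Apply Theorem~\ref{thm-comp} with $G(j)\triangleq w^{j-j_*}\ind_{\{j\le j_*\}}$. As $j_*$ is a mode of the binomial law with parameters $c$ and $\rho/(1+\rho)$,
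\begin{equation}\label{eq-trial}
\E_xF(X(t_0))\ge\P_x(\acute Y(t_0)=z)\ge\frac12\binom{c}{j_*}\rho^{j_*}(1-\rho)^c\ge\frac{(1-\rho^2)^c}{2(c+1)}\ge\frac{(1-\rho^2)^c}{3c}\,.
\end{equation}

If $F(X(t_0))=0$ then the trial fails. Otherwise it goes on until $\acute X=z$, which is a success, or until an arrival mark designates a non-empty queue, which is a failure. During this second phase the policy has no influence on the sorted state. The number $j$ of busy servers increases at rate $\rho(c-j)$ and decreases at rate $j$, and failure occurs at rate $\rho j$. For $j<j_*$ we have $\rho(c-j)\ge j$. The generator of this killed chain thus maps $w^j$ to
\[
w^j\bigl(\rho(c-j)(w-1)-j(1-w^{-1})-\rho j\bigr)\ge jw^j\Bigl(\frac{\rho}{1-\sqrt\rho}-\rho\Bigr)\ge0\,.
\]
By optional stopping, the second phase started at $j$ succeeds with probability at least $w^{j-j_*}=G(j)$. Hence the whole trial succeeds with probability at least the right-hand side of~\eqref{eq-trial}.

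In the second phase the mean time spent at $j\ge1$ is at most $1/\rho$, and so is the mean number of jumps from $1$ to $0$. Each stay at $0$ has mean $1/(\rho c)$. The mean duration of a trial is therefore at most $t_0+2/\rho^2\le25c/(\rho^2(1-\rho)^2)$.

Start a new trial whenever $X$ is in $K$ and no trial is in progress. The time spent in $K$ before hitting $z$ is covered by these trials, and their mean number is at most $3c(1-\rho^2)^{-c}$. Marks occur at rate at most $2c$. With $\tau^\circ\triangleq\inf\{n\ge0:\acute X_n=z\}$, we obtain for every $x$
\[
\E_x\sum_{n<\tau^\circ}\ind_K(X_n)\le\frac{150\,c^3}{\rho^2(1-\rho)^2}\,(1-\rho^2)^{-c}\,.
\]

For $x\notin K$, \eqref{eq-drift} gives $\E_x\|X_1\|^2\le\|x\|^2-2\|x\|/\Lambda$, and hence $\E_x\|X_1\|\le\|x\|-1/\Lambda$. A step changes the norm by at most one, so that for every $x$
\[
\Lambda\,\E_x\|X_1\|\le\Lambda\|x\|-1+(1+\Lambda)\ind_K(x)\,.
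\]
Optional stopping and $1+\Lambda\le5c/(1-\rho)$ yield $\E_x\tau^\circ\le\Lambda\|x\|+\frac{750}{800}H$. Conditioning on the first step adds at most $1+\Lambda\le\frac{50}{800}H$, which proves the bound on $\E_x\tau$.

For the empty state, take $j_*=0$. There is then no second phase, and a trial succeeds with probability at least $\frac12(1-\rho)^c$.
\end{proof}

In particular, for an exchangeable policy $z$ is positive recurrent, and the cycle formula gives
\begin{equation}\label{eq-cycle}
g(x)\triangleq\E_z\sum_{0\le n<\tau}\ind_{\{X_n=x\}}=\mu(x)\,\E_z\tau\,.
\end{equation}

\section{Perfect simulation by running the policy}\label{sec-run}

\subsection{General policies}

Algorithm~2 of~\cite{Graham} simulates the stationary UR chain and its marks backward, down to the last step $-N\le0$ at which it is empty. It then applies the update function $N$ times, starting from the empty state. It is proved in~\cite[Sect.~6.2]{Graham} that the output has law $\mu$ for every policy.

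\begin{theorem}\label{thm-gen-up}
This algorithm makes $O(c^4(1-\rho)^{-c})$ run queries in expectation.
\end{theorem}

\begin{proof}
By reversibility, $N$ has the law of the hitting time of $0$ by the UR chain started from $\gamma^{\otimes c}$. Integrate the second bound of Theorem~\ref{thm-hit} against this law.
\end{proof}

\subsection{Exchangeable policies}

We sample from~\eqref{eq-cycle} with the help of a Bernoulli factory. This idea goes back to~\cite{AGT}. Its direct implementations, such as~\cite{FH}, have infinite expected cost. Lee, Doucet and {\L}atuszy\'nski~\cite{LDL} obtain a finite one for uniformly ergodic chains by using the factory at each step. Our chains are not uniformly ergodic, and we use it once per block, with blocks whose length depends on the state. We need the following result of Huber~\cite[Thm~1]{Huber}. Given $C>1$ and independent coins of unknown bias $p$ with $Cp\le1/2$, a coin of bias $Cp$ can be produced from at most $19C$ flips in expectation.

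Let $T(x)\triangleq\lceil100W(x)\rceil$, which is at most $101W(x)$, and
\[
Q(x,y)\triangleq\P_x(X_{T(x)}=y,\ \tau>T(x))\,,\quad
R(x,y)\triangleq Q(x,y)\frac{T(y)}{T(x)}\,,\quad
R(x)\triangleq\sum_yR(x,y)\,.
\]
Theorem~\ref{thm-hit} gives $\P_x(\tau>T(x))\le1/100$, and~\eqref{eq-drift} gives $\E_x\|X_n\|^2\le\|x\|^2+n$. Using the Cauchy--Schwarz inequality and $\Lambda\le\sqrt H/10$,
\[
\sum_yQ(x,y)W(y)\le\frac H{100}+\frac\Lambda{10}\sqrt{\|x\|^2+T(x)}\le\frac{1+\sqrt{1.01}}{10}\,W(x)\,.
\]
Hence $R(x)\le1/4$. Moreover, if $Q(x,y)>0$ then $\|y\|\le\|x\|+T(x)$, so that $T(y)\le102\Lambda T(x)$.

A \emph{test} at $x$ runs the chain from $x$ for $T(x)\wedge\tau$ steps. If $\tau>T(x)$ and the final state is $y$, then the test succeeds with probability $T(y)/(102\Lambda T(x))$. In all other cases it fails. Thus a test succeeds with probability $R(x)/(102\Lambda)$, and given success its final state has law $R(x,\cdot)/R(x)$. The factory with $C=204\Lambda$ turns independent tests into a coin of bias $2R(x)\le1/2$.

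\begin{algo}[Regeneration at $z$]\label{alg-run}
All draws are independent.
\begin{enumerate}
\item Set $x=z$.
\item Toss a fair coin.
\begin{itemize}
\item On heads, draw $n$ uniformly in $\{0,\dots,T(x)-1\}$ and run the chain from $x$ for $n\wedge\tau$ steps. If $\tau>n$ then return $X_n$, else go to Step~1.
\item On tails, draw a Bernoulli variable of mean $2R(x)$ using the factory. If it is $0$ then go to Step~1. Else make new tests at $x$ until one succeeds, replace $x$ by its final state, and go to Step~2.
\end{itemize}
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm-run-up}
For every exchangeable policy, Algorithm~\ref{alg-run} returns a draw from $\mu$ and makes $O(c^5(1-\rho^2)^{-c})$ run queries in expectation.
\end{theorem}

\begin{proof}
The visits to Step~1 split the execution into i.i.d.\ attempts. Within an attempt, Step~2 at $x$ is followed by Step~2 at $y$ with probability $R(x,y)$. The mean number of executions of Step~2 at $x$ in an attempt is thus
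\[
\sum_{k\ge0}R^k(z,x)=\tilde g(x)\frac{T(x)}{T(z)}\,,\qquad\text{where }\tilde g(x)\triangleq\sum_{k\ge0}Q^k(z,x)\,.
\]
Cut a cycle from $z$ into successive blocks, a block started at $x$ lasting $T(x)$ steps unless the cycle ends first. Then $\tilde g(x)$ is the mean number of blocks started at $x$. With $d(x)\triangleq\E_x(T(x)\wedge\tau)$, it follows that
\[
\tilde g\le g\,,\qquad\sum_x\tilde g(x)d(x)=\E_z\tau\,,\qquad
\sum_x\tilde g(x)\sum_{n<T(x)}\P_x(X_n=y,\ \tau>n)=g(y)\,.
\]
By the last identity an attempt returns $y$ with probability $g(y)/(2T(z))$. By~\eqref{eq-cycle} the output has law $\mu$, and the mean number of attempts is $2T(z)/\E_z\tau$.

On tails, the factory uses at most $19C$ tests in expectation. If $R(x)>0$, the subsequent search uses $2R(x)\cdot102\Lambda/R(x)=C$ more. By Wald's identity, Step~2 at $x$ makes at most $20C\,d(x)$ queries in expectation. The total expected number of queries is therefore at most
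\[
\frac{40C}{\E_z\tau}\sum_x\tilde g(x)T(x)d(x)\,.
\]
If $\Lambda\|x\|\le H$ then $T(x)\le202H$. Otherwise $T(x)d(x)\le T(x)^2\le(202\Lambda\|x\|)^2$. This bounds the total by
\[
40C\Bigl(202H+202^2\Lambda^2\int\|x\|^2\,d\mu\Bigr)\,.
\]
The integral is $O(c)$ by~\eqref{eq-dom}, so that the total is $O(cH)$.
\end{proof}

\section{Perfect simulation by reading the policy}\label{sec-read}

In this section the policy is exchangeable. We compute increasing lower bounds for $\mu$ by truncating the state space, a classic technique~\cite[Chap.~7]{Seneta}. We then sample from their increments, in the spirit of the series method~\cite{Devroye}. Theorem~\ref{thm-hit} tells where to truncate. Let
\[
L\triangleq\Bigl\lceil\frac{2\log c}{\log(1/\rho)}\Bigr\rceil\,,\qquad
S_n\triangleq\{x\text{ sorted}:\beta_L(x)\le n\}\,,\qquad
s\triangleq\frac{1-1/c}{\rho}>1\,.
\]
A sorted state is determined by $\alpha_0(x),\dots,\alpha_{L-1}(x)$ and by the partition of $\beta_L(x)$ formed by the positive $x^i-L$. The number $\pf(n)$ of partitions of $n$ is at most $\exp(\pi\sqrt{2n/3})$, see~\cite[Thm~14.5]{Apostol}. Hence
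\begin{equation}\label{eq-count}
\#S_n\le N_n\triangleq(c+1)^L(n+1)\exp\bigl(\pi\sqrt{2n/3}\bigr)\,.
\end{equation}

Since $\rho^L\le c^{-2}$ and $1-\rho s=1/c$, the domination~\eqref{eq-dom} gives
\[
\int s^{\beta_L}\,d\mu\le\Bigl(1+\frac{\rho^L}{1-\rho s}\Bigr)^c\le3\,.
\]
Moreover $\|x\|\le cL+\beta_L(x)$, and $k\le s^k/(s-1)$ for $k\ge0$. Applying the latter with $k=\beta_L(x)-n$, we obtain
\begin{equation}\label{eq-delta}
\sum_{x\notin S_n}\mu(x)W(x)\le\delta_n\triangleq3\Bigl(H+\Lambda\Bigl(cL+n+\frac1{s-1}\Bigr)\Bigr)s^{-n}\,.
\end{equation}
The numbers $\delta_n$ do not depend on the policy.

Note that $z\in S_0$. Let $\sigma_n$ be the exit time from $S_n$, and
\[
g_n(x)\triangleq\E_z\sum_{0\le k<\tau\wedge\sigma_n}\ind_{\{X_k=x\}}\,.
\]
This is the row $z$ of $(I-P_n)^{-1}$, where $P_n$ is the transition matrix restricted to $S_n$ with the column $z$ set to zero. The inverse exists because $\tau$ is almost surely finite from every state. Thus $g_n$ can be computed from read queries at the states of $S_n$. We write $|\nu|$ for the total mass of a measure $\nu$.

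\begin{algo}[Truncation to partitions]\label{alg-read}
Draw $U$ uniformly in $[0,1]$ and set $\nu_{-1}=0$. For $n=0,1,2,\dots$ do the following.
\begin{enumerate}
\item Read the policy on $S_n$ and compute $g_n$.
\item Let $\nu_n$ be the pointwise maximum of $\nu_{n-1}$ and $(1-\delta_n)g_n/|g_n|$.
\item If $U<|\nu_n|$ then return a draw from the law proportional to $\nu_n-\nu_{n-1}$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm-read-up}
For every exchangeable policy, Algorithm~\ref{alg-read} returns a draw from $\mu$. Its expected numbers of read queries and of arithmetic operations are respectively at most
\[
\exp\bigl(\pi\sqrt{2n_*/3}+O(\log^2c)\bigr)\qquad\text{and}\qquad\exp\bigl(3\pi\sqrt{2n_*/3}+O(\log^2c)\bigr)\,.
\]
\end{theorem}

\begin{proof}
We have $(\tau-\sigma_n)^+\le\sum_{k<\tau}(\tau-k)\ind_{\{X_k\notin S_n\}}$. The Markov property, Theorem~\ref{thm-hit}, \eqref{eq-cycle} and~\eqref{eq-delta} yield
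\[
\E_z\tau-|g_n|=\E_z(\tau-\sigma_n)^+\le\sum_{x\notin S_n}g(x)\,\E_x\tau\le\delta_n\,\E_z\tau\,.
\]
Hence $(1-\delta_n)g_n/|g_n|\le g_n/\E_z\tau\le\mu$. Thus $\nu_n\le\mu$ and $|\nu_n|\ge1-\delta_n$, so that $\nu_n$ increases to $\mu$. The algorithm returns $x$ at stage $n$ with probability $\nu_n(x)-\nu_{n-1}(x)$, and these probabilities add up to $\mu(x)$.

Stage $n+1$ is reached with probability at most $\delta_n$. Recall that $\rho^{n_*}=(1-\rho^2)^c$, and note that $s^{-n}=O(\rho^n)$ for $n=O(c)$. There is therefore an integer $n_0=n_*+O(\log c)$ such that $\delta_{n_0}\le1$. Uniformly in $n\ge n_0$, we have $\delta_{n+1}/\delta_n=\rho+o(1)$ and $N_{n+1}/N_n=1+o(1)$. For $k=1$ and $k=3$ it follows that
\[
\sum_{n\ge0}N_n^k\,\P(\text{stage $n$ is reached})=O(cN_{n_0}^k)=\exp\bigl(k\pi\sqrt{2n_*/3}+O(\log^2c)\bigr)\,.
\]
By~\eqref{eq-count}, stage $n$ makes at most $N_n$ queries. With Gaussian elimination it takes $c^{O(1)}N_n^3$ operations.
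\end{proof}

\begin{remark}
By~\eqref{eq-dom}, the set $S_0$ already carries a mass at least $1-1/c$, and it has only $\exp(O(\log^2c))$ elements. One might expect that reading the policy on a slightly larger set is enough. Theorem~\ref{thm-ex-low} shows that it is not: the way in which this mass is shared can be decided at exponentially rare states.
\end{remark}

\section{Lower bounds}\label{sec-lower}

\subsection{Hidden exits and long excursions}

Each lower bound uses a reference policy which never leaves a set $A$ containing the empty state. We modify it by opening one exit from $A$, out of many possible ones. The exit is rarely taken, but the return to $A$ takes so long that $A$ loses almost all its mass. The first two lemmas are standard arguments.

\begin{lemma}\label{lem-needle}
Suppose that a class contains policies, given with update functions and numbered $0,\dots,M$, whose invariant laws satisfy $\mu_0(A)=1$ and $\mu_\ell(A)\le1/4$ for $\ell\ge1$. Suppose that $Z_1,\dots,Z_M$ are disjoint sets of queries, and that policies $0$ and $\ell$ give the same answer to every query outside $Z_\ell$. Then every algorithm with total variation error at most $1/4$ on this class has cost at least $M/4$.
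\end{lemma}

\begin{proof}
Execute the algorithm on policies $0$ and $\ell$ with the same random draws. The output lies in $A$ with probability at least $3/4$ in the first case and at most $1/2$ in the second. The executions agree unless the first makes a query in $Z_\ell$, so it does this with probability at least $1/4$. Sum over $\ell$.
\end{proof}

In the rest of this section time is continuous.

\begin{lemma}\label{lem-flux}
Consider a policy and sets $A'\subset A$. Suppose that the mean hitting time of $A$ is at least $D$ from every state outside $A$ which can be reached from $A$ in one jump. Suppose also that, from every state of $A'$, the process leaves $A$ by time $t$ with probability at least $q$. Then $\mu(A')\le t/(qD)$.
\end{lemma}

\begin{proof}
Let $J$ be the rate of the jumps out of $A$ in equilibrium. Decomposing the event $\{X(0)\notin A\}$ of the stationary process according to the last such jump gives $1\ge\mu(A^c)\ge JD$. The mean number of these jumps in $[0,t]$ is $Jt$, and it is at least $\mu(A')q$.
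\end{proof}

The long excursions will be provided by the UR network, which avoids the nearly balanced states
\[
A_{r,m}\triangleq\bigl\{x:\#\{i:x^i\ge\min x+r\}\le m\bigr\}\,.
\]

\begin{lemma}\label{lem-life}
Let $r\in\{1,2\}$ and $0\le m\le2c^{2/3}$. Let $y$ consist of one empty queue, $m+1$ queues of length at least $r$, and $c-m-2$ queues of length at most $c^{1/6}$. Then the mean hitting time of $A_{r,m}$ by the UR network started at $y$ is at least $(1-\rho^r)^{-c}\,e^{-O(c^{11/12})}$, uniformly in $y$ and $m$.
\end{lemma}

\begin{proof}
Let $t_1\triangleq c^{1/4}$. With probability at least $e^{-(m+2)t_1}$, the empty queue has no arrival and the $m+1$ queues have no service during $[0,t_1]$. On this event $Y$ avoids $A_{r,m}$ up to time $t_1$. The event is independent of the vector $Y'$ of the $c-m-2$ remaining queues.

Let $I_a\triangleq\{a,\dots,a+r-1\}$. Let $B$ be the set of values of $Y'$ in which, for some $a\ge0$, all but at most $m$ coordinates lie in $I_a$. If $Y\in A_{r,m}$ then $Y'\in B$. For $t\ge t_1$, Lemma~\ref{lem-mm1} shows that a given coordinate of $Y'(t)$ lies in $I_a$ with probability at most $1-\rho^r+O(c^{-1/12})$. The sum of these probabilities over $a$ is at most $2$. A union bound over $a$ and over the $m$ exceptional coordinates gives, for $t\ge t_1$,
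\[
\P(Y'(t)\in B)\le2c^m\bigl(1-\rho^r+O(c^{-1/12})\bigr)^{c-2m-3}\le\zeta\,,\qquad\text{with }\zeta=(1-\rho^r)^c\,e^{O(c^{11/12})}\,.
\]

Once in $B$, the process $Y'$ stays there for a time $1/(2c)$ with probability at least $1/e$. Considering the mean time spent in $B$ shows that $Y'$ visits $B$ during $[t_1,t_1+S]$ with probability at most $2ec(S+1)\zeta$. Choose $S$ so that this equals $1/2$. The mean hitting time of $A_{r,m}$ is then at least $e^{-(m+2)t_1}S/2$.
\end{proof}

\subsection{General policies}

The policies of this subsection differ from UR only in the way they break ties. Their sorted processes all have the same law, and the memory of the past is kept in the labels.

\begin{theorem}\label{thm-gen-low}
An algorithm using read queries which has total variation error at most $1/4$ for all policies has cost at least $(1-\rho)^{-c+o(c)}$.
\end{theorem}

\begin{proof}
Let
\[
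A\triangleq\{x:x^1\le x^2\}\,,\qquad B\triangleq\{x\notin A:x^1=\max x,\ x^2=\min x\}\,.
\]
The reference policy acts on the marked queue, with the following exceptions. Service marks at empty queues still have no effect.
\begin{itemize}
\item If $x^1=x^2$, an arrival marked for queue~$1$ is applied to queue~$2$, and a service marked for queue~$2$ is applied to queue~$1$.
\item If $x\in B$, an arrival marked for a longest queue is applied to queue~$1$, and a service marked for a shortest queue is applied to queue~$2$. An arrival marked for queue~$2$, or a service marked for queue~$1$, is applied to the first other queue of the same length if there is one.
\end{itemize}
Every exception replaces a queue by one of equal length, so the sorted process is that of the UR network. The set $A$ is never left, and hence $\mu_0(A)=1$. Within $A$ the process evolves as the UR network with its first two coordinates sorted. From $B$, the process stays in $B$ until all queues have the same length, that is, until it hits $A_{1,0}$.

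Fix $\varepsilon\in(0,1)$. Let $h\triangleq\lfloor c^{1/6}\rfloor$ and $M\triangleq\lfloor(1-\rho)^{-(1-\varepsilon)c}\rfloor$. For large $c$, the law $\gamma^{\otimes(c-2)}$ gives mass at least $1/2$ to $\{0,\dots,h\}^{c-2}$, and mass at most $(1-\rho)^{c-2}\le1/(4M)$ to each point. We can thus select greedily disjoint subsets $V_1,\dots,V_M$ of this cube, each of mass between $1/(4M)$ and $1/(2M)$. Policy~$\ell$ differs from the reference policy only at the states $(0,0,v)$ with $v\in V_\ell$, where an arrival marked for queue~$1$ does join queue~$1$.

Under policy~$\ell$, the jumps out of $A$ lead to the states $(1,0,v)$ with $v\in V_\ell$. From there, with probability at least $(\rho/(2c))^h$, all marks are arrivals for queue~$1$ until it is a longest queue. The state is then in $B$ and all lengths are at most $h$. By Lemma~\ref{lem-life} with $r=1$ and $m=0$, we may take $D=(1-\rho)^{-c}e^{-o(c)}$ in Lemma~\ref{lem-flux}.

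Let $A'\triangleq A\cap\{\max x\le h\}$ and $t\triangleq8ch/(1-\rho)$. By Lemma~\ref{lem-mm1}, the reference process started in $A'$ lies in $\{(0,0)\}\times V_\ell$ at time $t$ with probability at least $(1-\rho)^2/(8M)$. With probability at least $\rho/(4c)$, the next mark comes within one unit of time and is an arrival for queue~$1$. The process of policy~$\ell$ coincides with the reference process until it leaves $A$. Hence it leaves $A$ by time $t+1$ with probability at least $q\triangleq\rho(1-\rho)^2/(32cM)$.

Lemma~\ref{lem-flux} and~\eqref{eq-dom} now give, uniformly in $\ell$,
\[
\mu_\ell(A)\le\frac{t+1}{qD}+c\rho^{h+1}\le(1-\rho)^{\varepsilon c}e^{o(c)}+c\rho^{h+1}\longrightarrow0\,.
\]
Lemma~\ref{lem-needle} with $Z_\ell=\{(0,0)\}\times V_\ell$ bounds the cost from below by $M/4$, and $\varepsilon$ is arbitrary.
\end{proof}

\subsection{Exchangeable policies}

States are now sorted. Let $m\triangleq\lceil c^{2/3}\rceil$ and $A\triangleq A_{2,m}$. The reference policy is deterministic, and is defined as follows.
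\begin{itemize}
\item Outside $A$, it is the UR policy.
\item In a state of $A$ with an empty queue, it is the UR policy, except that arrivals of rank $k\le c-m$ join an empty queue.
\item In a state of $A$ with no empty queue, arrivals join a shortest queue and services shorten a longest queue.
\end{itemize}
This policy never leaves $A$. In the second case only the $m$ queues of highest rank can have, or reach, a length of at least $2$. In the third case no move increases the number of queues which exceed the minimum by $2$ or more. Hence $\mu_0(A)=1$.

Let $A^\circ\triangleq\{x\in A:m<\alpha_0(x)<c\}$. A state of $A^\circ$ has an empty queue, and its queue of rank $c-m$ has length one. It is determined by $\alpha_0(x)$ and by its \emph{pile}
\[
\xi(x)\triangleq(x^k-1)_{c-m<k\le c}\in\N_0^m\,.
\]
Let $\omega$ be a sorted vector of $m$ positive integers and $\eta\in(0,1]$. The policy $(\omega,\eta)$ differs from the reference policy in a single rule. At the states of $A^\circ$ with pile $\omega$, the arrival of rank $c-m$ joins the marked queue with probability $\eta$. This results in $m+1$ queues of length at least $2$, and is the only way to leave $A$.

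\begin{lemma}\label{lem-exit}
Fix $\varepsilon\in(0,1)$. The invariant law of the policy $(\omega,\eta)$ gives mass $o(1)$ to $A$, uniformly over all $(\omega,\eta)$ such that
\begin{equation}\label{eq-cond}
\eta\,\rho^{|\omega|}\ge(1-\rho^2)^{(1-\varepsilon)c}\,.
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem-life} with $r=2$, we may take $D=(1-\rho^2)^{-c}e^{-o(c)}$ in Lemma~\ref{lem-flux}. Let $A'\triangleq A\cap K$. By~\eqref{eq-dom} and the law of large numbers, $\mu(K^c)=o(1)$. It is thus enough to show that, from every state of $A'$, the process leaves $A$ by time $c+c^2+1$ with probability at least $\eta\rho^{|\omega|}e^{-O(m)}$. Until then it coincides with the reference process, which we now follow.

\emph{Entering $A^\circ$.}
Suppose first that no queue is empty. Until one empties, $|X|$ is a random walk which goes up at rate $\rho c$ and down at rate $c$. Such a walk never exceeds its initial value with probability $1-\rho$. From a value at most $\Lambda/2$, it reaches $0$ by time $c$ with probability $1-O(1/c)$. When a queue first empties we have $\alpha_0=c-1$, and the state is in $A^\circ$.

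Suppose next that $\alpha_0\le m$. With probability at least $\frac12(\rho/4)^{m+1}$, the first $m+1-\alpha_0$ marks are arrivals of rank at most $c-m$ and occur by time $c$.

In all cases, with probability $e^{-O(m)}$ the process is in $A^\circ$ at some time before $c$, with all lengths at most $\Lambda/2$. We restart the clock at the first such time.

\emph{Building the pile.}
Until it leaves $A^\circ$, the process can be constructed as follows. The pile $(\xi(t))_{t\ge0}$ is the sorted vector of $m$ independent $M/M/1$ queues of load $\rho$. Given its whole path, $a(t)\triangleq\alpha_0(X(t))$ is a birth and death process stopped on $\{m,c\}$. Its birth rate is $\rho(c-m)$. Its death rate is the number $d=a-\alpha_0(\xi(t))$ of queues of length one, which lies in $[a-m,a]$.

The generator of this birth and death process maps $f(a)\triangleq\rho^{(c-a)/2}+\rho^{(a-m)/2}$ to
\[
(\rho^{-1/2}-1)\Bigl(\rho^{(c-a)/2}\bigl(\rho(c-m)-\sqrt\rho\,d\bigr)+\rho^{(a-m)/2}\bigl(d-\rho^{3/2}(c-m)\bigr)\Bigr)\,.
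\]
The first term can be positive only if $a<\sqrt\rho\,c+m$, and the second only if $a>\rho^{3/2}(c-m)$. In either case the term is exponentially small in $c$. Moreover $f\le\sqrt\rho+o(1)$ for $m<a<c$, and $f\ge1$ on $\{m,c\}$. By Dynkin's formula, whatever the path of the pile, $a$ avoids $\{m,c\}$ during $[0,c^2]$ with conditional probability at least $1-\sqrt\rho-o(1)$.

By~\eqref{eq-cond} we have $|\omega|\le n_*$. The coordinates of $\xi(0)$ and of $\omega$ are thus $O(c)$, and Lemma~\ref{lem-mm1} gives
\[
\P(\xi(c^2)=\omega)\ge\prod_{i=1}^m\frac{\gamma(\omega^i)}2=\rho^{|\omega|}e^{-O(m)}\,.
\]

\emph{Leaving $A$.}
So far, with probability at least $\rho^{|\omega|}e^{-O(m)}$, the process is in $A^\circ$ with pile $\omega$. With probability at least $\rho/(4c)$, the next mark comes within one unit of time and is $(1,c-m)$. The exit is then taken with probability $\eta$.
\end{proof}

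The exit can be hidden in the pile $\omega$. If the policy can only be run, it can also be hidden in the small probability $\eta$.

\begin{theorem}\label{thm-ex-low}
Consider an algorithm with total variation error at most $1/4$ for all exchangeable policies. If it uses read queries then its cost is at least $\exp((\pi-o(1))\sqrt{2n_*/3})$. If it uses run queries then its cost is at least $(1-\rho^2)^{-c+o(c)}$.
\end{theorem}

\begin{proof}
Fix $\varepsilon\in(0,1/2)$.

For read queries, let $n\triangleq\lfloor(1-\varepsilon)n_*\rfloor$. Consider the policies $(\omega,1)$, where $\omega$ ranges over the partitions of $n$ into exactly $m$ parts. They satisfy~\eqref{eq-cond}, and they differ from the reference policy on disjoint sets of states. Their number $M$ is the number of partitions of $n-m$ into at most $m$ parts, or equivalently into parts of size at most $m$. Removing the largest part from each of the other partitions of $n-m$ shows that
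\[
M\ge\pf(n-m)-n\,\pf(n-2m)\,.
\]
The Hardy--Ramanujan formula~\cite{HR} states that $\pf(k)\sim\exp(\pi\sqrt{2k/3})/(4\sqrt3\,k)$. Since $m/\sqrt n$ is of order $c^{1/6}$, the second term is negligible, and $\log M\ge(\pi-o(1))\sqrt{2n/3}$. Lemmas~\ref{lem-exit} and~\ref{lem-needle} bound the cost from below by $M/4$.

For run queries, let $\omega\triangleq(1,\dots,1)$ and $M\triangleq\lfloor(1-\rho^2)^{-(1-2\varepsilon)c}\rfloor$. The policy $(\omega,1/M)$ satisfies~\eqref{eq-cond} for large $c$. For $1\le\ell\le M$, give it the update function which takes the exit exactly when $u\in[(\ell-1)/M,\ell/M)$, and which otherwise agrees with the reference policy. Lemma~\ref{lem-needle} applies, with $Z_\ell$ the set of queries for which $u$ lies in this interval, and the cost is at least $M/4$.

Both bounds follow since $\varepsilon$ is arbitrary.
\end{proof}

This completes the proof of Theorem~\ref{thm-main}.

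\begin{remark}
The order $\sqrt c$ in the exponent is unlikely to improve if the algorithm is given the program of the policy. Consider a 3-SAT formula with $v$ variables, and choose $c=O(v^2)$ such that $v\le m$ and $m+v(v+1)/2\le n_*/2$. Let a pile $\omega$ encode the assignment in which variable $i$ is true if and only if $\omega$ has a part equal to $i+1$. Every assignment is encoded by some $\omega$ with $|\omega|\le n_*/2$. Open the exit, with $\eta=1$, at all $\omega$ which encode a satisfying assignment. This exchangeable policy can be evaluated in polynomial time. If the formula is not satisfiable then $\mu(A)=1$. If it is, then $\mu(A)=o(1)$, because the proof of Lemma~\ref{lem-exit} is unaffected by additional exits of this form. A sampler with error $1/4$ and expected running time $e^{o(\sqrt c)}$ for these policies would thus refute the randomized version of the exponential time hypothesis~\cite{IP}.
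\end{remark}

\section{Conclusion}

At any fixed load, we have found the leading term of the logarithm of the worst-case query cost of perfect simulation for the networks of~\cite{Graham}. Without symmetry, tie-breaking alone can keep a memory of the past for about as long as the UR network takes to empty, and waiting for this event has the optimal exponent. With symmetry, the past is forgotten exponentially sooner, at the state $z$. This determines the cost of running the policy, and also the size of the partitions on which it must be read.

The following questions remain open.
\begin{enumerate}
\item The upper bounds apply to parallel server policies, in which a task never changes queue, but the policies of Section~\ref{sec-lower} use work stealing. What are the exponents for parallel server policies?
\item What is the optimal cost when $\rho$ tends to $1$ with $c$, for instance in the Halfin--Whitt regime?
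\item Our bound on the number of arithmetic operations of Algorithm~\ref{alg-read} is the cube of our bound on its number of queries. Can the two exponents be made equal?
\end{enumerate}

\end{document}
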